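\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}
\title{Optimal Finite de Finetti Bounds\\ under Arbitrary Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study weighted exchangeable samples of $n$ observations with $d$
possible labels, where each observation has its own label shift. For
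every choice of positive weights, we construct a single mixture of
weighted iid laws that approximates the law of $k$ labels with total
variation error at most $13dk/n$, averaged over the choice of the $k$
observations. A lower bound shows that the worst-case error has order
$\min\{1,dk/n\}$. When the weight ratios are bounded, the rate $dk/n$
holds for every choice of observations.

We also compare the exact posterior of individual labels given the label
counts with its approximation by Sinkhorn scaling. Summed over the whole
sample, the relative entropy error is at most $d-1$ and the total
variation error is at most $d(d-1)$. Neither bound depends on the sample
size or the weights.

These results give finite-sample guarantees for conformal prediction from
shifted sources and for prediction from label proportions. The proofs rest
on correlation inequalities for random Eulerian orientations.
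\end{abstract}
\noindent\textbf{Keywords:}
weighted exchangeability, label shift, finite de Finetti theorem,
matrix scaling, conformal prediction

\section{Introduction}\label{sec:intro}

Weighted exchangeability is the assumption under which conformal prediction
handles covariate shift and label shift \citep{tbcr2019,podkopaev2021}. It
contains independent samples from reweighted versions of one distribution,
called weighted iid samples, as well as many dependent samples. Without
weights, the gap between the two models is well understood. Any $k$ of $n$
exchangeable variables with $d$ possible values are within total variation
distance $dk/n$ of a mixture of iid variables \citep{df1980}. We ask whether
this rate survives when every observation is shifted differently.

\citet{bcrt2024} give conditions on the weights for an exact representation
of infinite sequences. \citet{tang2023} poses the finite approximation
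problem and proves bounds in terms of the ratios
$r_j=\min\lambda_j/\max\lambda_j$ of the weight functions $\lambda_j$.
His finite-alphabet bound has a factor exponential in $k$, and an additive
term that tends to one as $n-k\to\infty$ if the $r_j$ stay away from one.
His thinning bound has order $k^2/(r^2n)$ when all $r_j\ge r$. These results
leave open both the linear rate in $k$ and the optimal error for
unrestricted weights.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*]
\item \emph{The optimal rate for arbitrary weights.}
One explicit mixture of weighted iid laws has average error at most
$13dk/n$ on sets of $k$ coordinates (Theorem~\ref{thm:main}). This order is
optimal for all $n,d\ge2$ and all $k$ (Theorem~\ref{thm:lower}). If all
$r_j\ge r$, the same mixture has error at most $13r^{-4}dk/n$ on every set
of $k$ coordinates. For fixed $r$ and $d$, this extends the range of the
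approximation from $k=o(\sqrt n)$ to $k=o(n)$.

\item \emph{Approximation by matrix scaling.}
The conditional laws of the labels given their counts are ratios of
permanents. Sinkhorn scaling approximates all $n$ of them with total
relative entropy error at most $d-1$, which is the optimal order
(Theorem~\ref{thm:sinkhorn}).

\item \emph{Prediction from shifted sources.}
We extend the representation to observations with arbitrary features
(Corollary~\ref{cor:general}). Conformal prediction with Sinkhorn weights has
average coverage error at most $d(d-1)/n$ (Corollary~\ref{cor:conformal}).
Predicting labels from their counts by Sinkhorn scaling costs at most
$2d(d-1)$ expected mistakes beyond the Bayes rule, for any sample size
(Corollary~\ref{cor:llp}).
\end{enumerate}

Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:main} proves
the representation. Sections~\ref{sec:scaling} and~\ref{sec:prediction}
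treat scaling and prediction. Earlier results are compared in
Section~\ref{sec:related}, and the lower bounds are in
Appendix~\ref{app:lower}.

\section{Setting and weighted urn laws}\label{sec:setting}

Write $[d]=\{1,\ldots,d\}$ for the label set, and fix weights
$\lambda_j:[d]\to(0,\infty)$ for $j\in[n]$. For $y\in[d]^n$, put
\[
 W(y)=\prod_{j=1}^n\lambda_j(y_j),\qquad N(y)=\sum_{j=1}^n e_{y_j},
\]
where $e_a$ is the $a$th unit vector. Thus $N(y)$ lists the label counts.
A law $Q$ on $[d]^n$ is \emph{$\lambda$-exchangeable} if $Q(y)/W(y)$ is
invariant under permutations of the coordinates of $y$.

For a vector $m$ of nonnegative integers with sum $n$, define the
\emph{urn law}
\begin{equation}\label{eq:urn}
 Q^m(y)=\frac{W(y)\1\{N(y)=m\}}{F(m)},\qquad
 F(m)=\sum_{y:N(y)=m}W(y).
\end{equation}
Let $F_j$ be the corresponding sum when coordinate $j$ is omitted. Both
$F$ and $F_j$ are zero at vectors with a negative entry. Every
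$\lambda$-exchangeable law satisfies
\begin{equation}\label{eq:decomposition}
 Q=\sum_mQ\{N=m\}\,Q^m.
\end{equation}
Subscripts on a law denote marginals. Since the counts are fixed under $Q^m$,
\begin{equation}\label{eq:counts}
 \sum_{j=1}^nQ^m_j(a)=m_a\qquad(a\in[d]).
\end{equation}
Conditioning an urn law on some coordinates gives an urn law on the others,
with their original weights.

For a nonzero vector $P\in[0,\infty)^d$, the \emph{weighted iid law} with
base $P$ is
\[
 \mu^P=\mu^P_1\otimes\cdots\otimes\mu^P_n,\qquad
 \mu_j^P(a)=\frac{\lambda_j(a)P(a)}{\sum_b\lambda_j(b)P(b)}.
\]
We use $\TV(R,R')=\sup_A|R(A)-R'(A)|$, relative entropy $\KL$ with natural
logarithms, and the triangular discrimination
\[
 \Delta(R,R')=\sum_x\delta\bigl(R(x),R'(x)\bigr),\qquad
 \delta(u,v)=\frac{(u-v)^2}{u+v},\qquad\delta(0,0)=0.
\]
All three are jointly convex. Only the bounds for a prescribed set of
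coordinates will involve the spread of the weights, measured by
\[
 \kappa=\max_{i,j,a,b}
 \frac{\lambda_i(a)\lambda_j(b)}{\lambda_i(b)\lambda_j(a)}\ge1.
\]
If all $r_j\ge r$, then $\kappa\le r^{-2}$.

\section{A weighted version of the Diaconis--Freedman theorem}\label{sec:main}

\subsection{Approximation class and main theorem}

Let $\mathcal M_\lambda$ be the class of mixtures of the laws $\mu^P$.
For $1\le k\le n$, let $\E_S$ denote the average over all $k$-element sets
$S\subseteq[n]$, and define
\[
 \mathcal E_k(Q,M)=\E_S\TV(Q_S,M_S).
\]
Without restrictions on the weights, the error on a prescribed set need not
tend to zero (Appendix~\ref{app:average}), so some averaging is needed.

For each count vector $m$, let $c$ be the smallest label with $m_c\ge1$, and set
\begin{equation}\label{eq:base}
 P^m(a)=F(m+e_c-e_a),\qquad
 M^*=\sum_mQ\{N=m\}\,\mu^{P^m}.
\end{equation}
The mixture $M^*$ depends on neither $k$ nor $S$.

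\begin{theorem}[Weighted finite de Finetti theorem]\label{thm:main}
For all weights, every $\lambda$-exchangeable law $Q$ on $[d]^n$, and every
$1\le k\le n$,
\begin{equation}\label{eq:main}
 \mathcal E_k(Q,M^*)\le\frac{13dk}{n}.
\end{equation}
Moreover, every $k$-element set $S$ satisfies
\begin{equation}\label{eq:main-fixed}
 \TV(Q_S,M^*_S)\le\frac{13\kappa^2dk}{n}.
\end{equation}
\end{theorem}

\begin{theorem}[Optimality of the rate]\label{thm:lower}
For all $n,d\ge2$ and $1\le k\le n$,
\begin{equation}\label{eq:lower}
 \sup_{\lambda,Q}\ \inf_{M\in\mathcal M_\lambda}\mathcal E_k(Q,M)
 \ge\frac1{512}\min\left\{1,\frac{dk}{n}\right\},
\end{equation}
where $Q$ ranges over $\lambda$-exchangeable laws. If $2d\le k\le n/d$, the
bound remains true when $M$ may be chosen separately for each $S$.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. For constant
weights and $k\le n/2$, the error is $O(\sqrt d\,k/n)$ by \citet{stam1978}
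and Pinsker's inequality. Arbitrary weights therefore worsen the dependence
on $d$, while preserving the order $k/n$.

\subsection{Correlations in random Eulerian orientations}

Let $G$ be a loopless multigraph on $[d]$ in which each vertex $v$ has even
degree $2t_v$. An orientation is \emph{Eulerian} if $t_v$ edges enter and
$t_v$ edges leave each $v$. Draw a uniform Eulerian orientation $\omega$.
Given $\omega$, draw independently at each vertex a uniform bijection from
incoming to outgoing edges. Forgetting directions, this bijection gives a
\emph{pairing} $\tau_v$ of the edges at $v$. Such pairings are a standard
device for counting Eulerian orientations \citep{schrijver1983}.

For $U\subseteq[d]$, following the pairings at vertices outside $U$ splits
the edges into closed trails that avoid $U$ and \emph{strands}. A strand is
a trail whose two ends lie in $U$ and whose interior vertices do not. It is a
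\emph{loop} if its ends coincide, and a \emph{crossing strand} otherwise.

\begin{lemma}[Directions of strands]\label{lem:strands}
Let $|U|\in\{1,2\}$, and condition on $(\tau_v)_{v\notin U}$. Each strand and
closed trail is then directed consistently along its length. Loops and
closed trails have independent fair directions. The number $L$ of crossing
strands is even. Independently of the other directions, a uniformly chosen
half of them run one way and the rest run the other way.
\end{lemma}

\begin{proof}
Call an orientation compatible with $\tau_v$ if every pair has one incoming
and one outgoing edge. Each Eulerian orientation is compatible with exactly
$\prod_{v\notin U}t_v!$ choices of $(\tau_v)_{v\notin U}$. The conditional
law of $\omega$ is therefore uniform on the compatible Eulerian orientations.
Compatibility means that each strand and closed trail has one of its two
consistent directions, and it implies balance outside $U$. A loop contributes
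one incoming and one outgoing edge at its end. Hence the only remaining
constraint is that equally many crossing strands run each way.
\end{proof}

\begin{lemma}[Edges at a common vertex]\label{lem:adjacent}
If distinct edges $i,j$ are incident with $b$, then
\[
 \Prob\{j\text{ leaves }b\mid i\text{ enters }b\}\ge\tfrac12.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:strands} with $U=\{b\}$. Each of $i,j$ is an end edge of
a loop. If the loops differ, the two directions are independent and fair.
If they coincide, exactly one of the two edges enters $b$.
\end{proof}

Encode the direction of edge $j$ by $\xi_j\in\{-1,1\}$. Reversing all edges
shows that $\E\xi_j=0$. Write $\gamma_{ij}=\E[\xi_i\xi_j]$. The next bound
does not depend on the number of edges.

\begin{lemma}[Total squared correlation]\label{lem:correlation}
We have $\sum_{i\ne j}\gamma_{ij}^2\le16d^2$, where the sum is over ordered
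pairs of edges.
\end{lemma}

\begin{proof}
For an edge $j$, take $U$ to be its two endpoints, and let $L_j$ be the number
of crossing strands. The edge $j$ is itself a crossing strand, so $L_j\ge2$.
Fix $i\ne j$. By Lemma~\ref{lem:strands}, the conditional mean of
$\xi_i\xi_j$ is $\pm1/(L_j-1)$ if $i$ lies on a crossing strand, and zero
otherwise. Thus
\[
 |\gamma_{ij}|\le\rho_j:=\E\frac1{L_j-1}\le4\,\E\frac1{L_j+2}.
\]
Exchanging the roles of $i$ and $j$ gives $\gamma_{ij}^2\le\rho_i\rho_j$.
It therefore suffices to prove
\begin{equation}\label{eq:entrance}
 \sum_j\E\frac1{L_j+2}\le d.
\end{equation}

Explore the graph using the pairings alone. Take the smallest unvisited
vertex $r$ of positive degree and its lowest-numbered edge $h_r$. Declare
$r$ visited, with \emph{entrance edge} $h_r$. Leave $r$ by the edge paired
with $h_r$, follow the pairings, and stop after returning to $r$ through
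$h_r$. Whenever this walk reaches an unvisited vertex, declare that vertex
visited, with the edge just traversed as its entrance edge. Repeat with a
new root until all vertices of positive degree are visited. There are at
most $d$ entrance edges. We prove \eqref{eq:entrance} by showing that $j$ is
an entrance edge with probability at least $\E[1/(L_j+2)]$.

Condition on the pairings outside the endpoint set $U$ of $j$. They determine
$L_j$, and they determine the exploration until a vertex of $U$ is first
declared visited. Call this vertex $b$, its entrance edge $h$, and the other
endpoint $b'$. If $h=j$, there is nothing to prove, so assume $h\ne j$. If
$r$ is the current root, then $h_r$ and $h$ lie on the same strand. Indeed,
either $r=b$ and $h_r=h$, or the walk has gone from $h_r$ to $h$ using only
pairings outside $U$. In particular, the current walk cannot stop on any
other strand.

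Reversing $\omega$ while keeping all pairings preserves their joint law. We
may thus condition on $h$ entering $b$ without changing the law of the
pairings. The walk then follows the directions of $\omega$. By
Lemma~\ref{lem:strands}, $j$ leaves $b$ with probability $1/2$ if $h$ lies on
a loop, and with probability $(L_j/2)/(L_j-1)\ge1/2$ otherwise.

Now condition on an orientation in which $j$ leaves $b$. Call an outgoing
edge at $b$ \emph{terminal} if it begins a crossing strand or the strand
containing $h$. There are at most $L_j/2+1$ terminal edges, and $j$ is one of
them. Reveal the uniform bijection at $b$ as the walk uses it. Each departure
from $b$ is uniform among the unused outgoing edges. After a nonterminal
departure, the walk traverses a loop without stopping or meeting $b'$, and
returns to $b$ by a new incoming edge. The first terminal edge used is
therefore uniform among the terminal edges. If it is $j$, then $j$ is the
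entrance edge of $b'$. Altogether, this has probability at least
\[
 \frac12\cdot\frac1{L_j/2+1}=\frac1{L_j+2}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

We first transfer the two correlation inequalities to urn laws. Draw
$Y\sim Q^m$ and $Y'\sim Q^{m'}$ independently, and record the unordered pairs
\[
 \Gamma=\bigl(\{Y_j,Y'_j\}\bigr)_{j\in[n]}.
\]
Regard $\Gamma$ as a multigraph on $[d]$ with an edge $j$ joining $Y_j$ and
$Y'_j$ whenever they differ. Direct that edge from $Y_j$ to $Y'_j$.

\begin{lemma}[Cancellation of the weights]\label{lem:copies}
Given $\Gamma$, the orientation is uniform among those whose vector of
outdegree minus indegree equals $m-m'$. Exchanging two entries of $\Gamma$
changes its probability by a factor of at most $\kappa^2$.
\end{lemma}

\begin{proof}
The pairs $(y,y')$ with a given record correspond bijectively to
orientations. Both $W(y)W(y')$ and $N(y)+N(y')$ are determined by the record,
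while $N(y)-N(y')$ is outdegree minus indegree. This proves the first claim.
Exchanging two coordinates in both $y$ and $y'$ preserves their counts and
changes each of $W(y),W(y')$ by a factor of at most $\kappa$.
\end{proof}

\begin{lemma}[Monotonicity in the counts]\label{lem:monotone}
Let $a\ne b$, $m_b\ge1$, and $m'=m-e_b+e_a$. The differences
$u_j=Q^m_j(b)-Q^{m'}_j(b)$ satisfy $0\le u_j\le\kappa^2u_i$ for all $i,j$.
\end{lemma}

\begin{proof}
Write $u_j=\E\,g_j(\Gamma)$, where
$g_j(\Gamma)=\E[\1\{Y_j=b\}-\1\{Y'_j=b\}\mid\Gamma]$. This is zero unless $j$
is an edge incident with $b$. In that case it equals
$2\Prob\{j\text{ leaves }b\mid\Gamma\}-1$.

Add an extra edge directed from $a$ to $b$. Since $m-m'=e_b-e_a$,
Lemma~\ref{lem:copies} shows that the enlarged graph carries a uniform
Eulerian orientation conditioned on the extra edge entering $b$.
Lemma~\ref{lem:adjacent} gives $g_j\ge0$. The conditional law of the
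orientation does not involve the weights, so exchanging entries $i,j$ of
$\Gamma$ turns $g_j$ into $g_i$. The second part of Lemma~\ref{lem:copies}
now gives $u_j\le\kappa^2u_i$.
\end{proof}

Deleting labels with $m_a=0$ changes neither $Q^m$ nor $\mu^{P^m}$, and it
increases neither $d$ nor $\kappa$. We may therefore assume that every label
is present in the next statement.

\begin{proposition}[Approximation of the marginals]\label{prop:marginals}
Suppose $m_a\ge1$ for all $a$, and write $\mu=\mu^{P^m}$. There are numbers
$\ell_j$ such that
\begin{equation}\label{eq:leverage}
 \TV(Q^m_j,\mu_j)\le\ell_j\le\frac{\kappa^2(d-1)}n,
 \qquad\sum_{j=1}^n\ell_j=d-1.
\end{equation}
\end{proposition}

\begin{proof}
Put $\bar m=m+e_c$ and $P=P^m$, so that $P(a)=F(\bar m-e_a)>0$. Define a
transition matrix on the labels by
\begin{equation}\label{eq:kernel}
 T_j(a,b)=Q_j^{\bar m-e_a}(b)
 =\frac{\lambda_j(b)\,F_j(\bar m-e_a-e_b)}{P(a)}.
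\end{equation}
Its row $T_j(c,\cdot)$ is $Q^m_j$. The product $\lambda_j(a)P(a)T_j(a,b)$ is
symmetric in $a,b$, so $\mu_jT_j=\mu_j$.

Lemma~\ref{lem:monotone}, applied to the count vectors $\bar m-e_a$ and
$\bar m-e_b$, gives $T_j(a,b)\ge T_j(b,b)$ for all $a,b$. Every mixture of
rows of $T_j$ thus dominates the diagonal of $T_j$. This applies to both
$Q^m_j$ and $\mu_j$, and hence
\[
 \TV(Q_j^m,\mu_j)\le\ell_j:=1-\sum_bT_j(b,b).
\]
By \eqref{eq:counts}, $\sum_jT_j(b,b)=\bar m_b-1$. Consequently,
\[
 \sum_j\ell_j=n-\sum_b(\bar m_b-1)=n-(n+1-d)=d-1.
\]
Finally, $\ell_j=\sum_{b\ne c}\{T_j(c,b)-T_j(b,b)\}$. Applying
Lemma~\ref{lem:monotone} to each summand gives $\ell_j\le\kappa^2\ell_i$.
Average over $i$ to finish the proof.
\end{proof}

\begin{proposition}[Dependence between pairs]\label{prop:pairs}
For an urn law on $n\ge2$ coordinates, put
$\Delta_{ij}=\Delta(Q^m_{ij},Q^m_i\otimes Q^m_j)$. Then
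\[
 \sum_{i\ne j}\Delta_{ij}\le32d^2,\qquad
 \max_{i\ne j}\Delta_{ij}\le\frac{32\kappa^4d^2}{n(n-1)}.
\]
\end{proposition}

\begin{proof}
Take $m'=m$ in Lemma~\ref{lem:copies}. Given $\Gamma$, the orientation is
uniform Eulerian. Let $\gamma_{ij}(\Gamma)$ be its edge correlations,
extended by zero when $i$ or $j$ is not an edge.

The pairs $(Y_i,Y_j)$ and $(Y_i,Y_j')$ have laws $Q^m_{ij}$ and
$Q^m_i\otimes Q^m_j$. If $i$ or $j$ is not an edge, their conditional laws
given $\Gamma$ agree, because each direction is fair. Otherwise these laws
give the same four points the probabilities $(1+st\gamma_{ij})/4$ and
$(1-st\gamma_{ij})/4$, where $s,t\in\{-1,1\}$. Their triangular
discrimination is $2\gamma_{ij}^2$. By convexity,
\[
 \Delta_{ij}\le2\,\E\gamma_{ij}(\Gamma)^2,
\]
and Lemma~\ref{lem:correlation} gives the first bound. At most two
transpositions map any ordered pair of distinct indices to any other.
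Lemma~\ref{lem:copies} therefore gives
$\E\gamma_{ij}^2\le\kappa^4\E\gamma_{i'j'}^2$ for all $i'\ne j'$. Averaging
over $(i',j')$ proves the second bound.
\end{proof}

The last ingredient passes from pairs to larger sets.

\begin{lemma}[From pairs to a product law]\label{lem:chain}
Let $(Y_j)_{j\in S}$ have law $R$ on $[d]^S$, with $|S|=k$. For each $j\in S$,
choose an ordering $i_1,\ldots,i_{k-1}$ of $S\setminus\{j\}$, and let $R^{j,u}$
be the conditional law given $Y_{i_1},\ldots,Y_{i_{u-1}}$. Then
\[
 \TV\Bigl(R,\bigotimes_{j\in S}R_j\Bigr)^2
 \le4\sum_{j\in S}\sum_{u=1}^{k-1}
 \E\,\Delta\bigl(R^{j,u}_{i_uj},\,R^{j,u}_{i_u}\otimes R^{j,u}_j\bigr).
\]
\end{lemma}

\begin{proof}
Put $\nu=\bigotimes_jR_j$. On its support, define $f=\sqrt{R/\nu}$ and
$f_j=\sqrt{R_{S\setminus j}/\nu_{S\setminus j}}$. Since $\E_\nu f^2=1$,
Cauchy--Schwarz gives
\[
 \TV(R,\nu)^2\le\tfrac14\,\E_\nu(f-1)^2\,\E_\nu(f+1)^2
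 =\operatorname{Var}_\nu(f).
\]
The Efron--Stein inequality \citep[Theorem~3.1]{blm2013} bounds this variance
by $\sum_j\E_\nu(f-f_j)^2$, because $\nu$ is a product law and $f_j$ does not
depend on coordinate $j$. Using $(\sqrt u-\sqrt v)^2\le\delta(u,v)$, we obtain
\begin{equation}\label{eq:efron-stein}
 \TV(R,\nu)^2\le\sum_{j\in S}\Delta(R,R_j\otimes R_{S\setminus j}).
\end{equation}

Fix $j$ and a label $a$ with $R_j(a)>0$. Consider the martingale
$V_u=\Prob\{Y_j=a\mid Y_{i_1},\ldots,Y_{i_u}\}$ and the function
$\phi(x)=\delta(x,1)=x-3+4/(x+1)$. For $x,y\ge0$,
\[
 \phi(y)-\phi(x)-\phi'(x)(y-x)
 =\frac{4(y-x)^2}{(x+1)^2(y+1)}\le4\delta(x,y).
\]
Apply this with $x=V_{u-1}/V_0$ and $y=V_u/V_0$, take expectations, and sum
over $u$. The linear terms have mean zero, and $\delta$ is homogeneous of
degree one. Hence
\[
 \E\,\delta(V_{k-1},V_0)\le4\sum_{u=1}^{k-1}\E\,\delta(V_u,V_{u-1}).
\]
After summing over $a$, the left side is the $j$th term of
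\eqref{eq:efron-stein}. The $u$th expectation on the right becomes the
conditional pair term in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:decomposition}, \eqref{eq:base}, and convexity, it suffices to
treat $Q=Q^m$. The claims are immediate if $d=1$ or $13dk\ge n$, so assume
$k<n/26$.

Apply Lemma~\ref{lem:chain} to $Q_S$, with $S$ uniform and with uniformly
random orderings. Write the sum over $j\in S$ as $k$ times an average. Given
$i_1,\ldots,i_{u-1}$ and their labels, the other $n-u+1$ coordinates follow an
urn law, and $(i_u,j)$ is a uniform ordered pair among them.
Proposition~\ref{prop:pairs} yields
\begin{align*}
 \E_S\TV\Bigl(Q_S,\bigotimes_{j\in S}Q_j\Bigr)^2
 &\le4k\sum_{u=1}^{k-1}\frac{32d^2}{(n-u+1)(n-u)}\\
 &=\frac{128d^2k(k-1)}{n(n-k+1)}
 \le\left(\frac{12dk}{n}\right)^2.
\end{align*}
By Proposition~\ref{prop:marginals} and subadditivity for product laws,
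\[
 \E_S\TV\Bigl(\bigotimes_{j\in S}Q_j,\ \mu^{P^m}_S\Bigr)
 \le\E_S\sum_{j\in S}\ell_j\le\frac{(d-1)k}{n}.
\]
Jensen's inequality and the triangle inequality prove \eqref{eq:main}. For a
fixed $S$, use the bounds on individual $\Delta_{ij}$ and $\ell_j$ in the same
two propositions. Conditioning does not increase $\kappa$, so the two distances
are at most $12\kappa^2dk/n$ and $\kappa^2(d-1)k/n$. This proves
\eqref{eq:main-fixed}.
\end{proof}

\section{Approximating the urn law by matrix scaling}\label{sec:scaling}

Up to factorials, the numbers $F(m)$ are permanents, so the base in
\eqref{eq:base} can be expensive to evaluate. Matrix scaling gives a practical
substitute. Delete the labels with $m_a=0$. By \citet{sinkhorn1967}, the
positive matrix $(\lambda_j(a))$ has a unique rescaling by row and column
factors with row sums one and column sums $m_a$. Alternating row and column
normalization converges to it. Denote its rows by $\pi_j^m$. Equivalently,
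$\pi^m_j=\mu_j^{P^*}$ for a positive vector $P^*$ such that
\begin{equation}\label{eq:scaling}
 \sum_j\pi_j^m(a)=m_a\qquad\text{for all }a.
\end{equation}

\begin{theorem}[Total error of Sinkhorn scaling]\label{thm:sinkhorn}
For all $n$, all weights, and every count vector $m$,
\begin{equation}\label{eq:sinkhorn}
 \sum_{j=1}^n\KL(Q^m_j\,\|\,\pi^m_j)\le d-1,\qquad
 \sum_{j=1}^n\TV(Q^m_j,\pi^m_j)\le d(d-1).
\end{equation}
In addition, $\mathcal E_k(Q^m,\bigotimes_j\pi_j^m)\le(d^2+13d)k/n$.
\end{theorem}

\begin{proof}
Assume every label is present, and keep the notation of
Proposition~\ref{prop:marginals}. Fix $j$, and regard
$H(a,b)=F_j(\bar m-e_a-e_b)$ as a symmetric bilinear form on $\mathbb R^d$.
Form an $(n+1)\times(n+1)$ matrix with $\bar m_a$ columns of label $a$, and
with rows given by $f$, $g$, and $\lambda_i$ for $i\ne j$. Its permanent is
$H(f,g)\prod_a\bar m_a!$.

The Alexandrov--Fenchel inequality for permanents \citep{vanlint1981} states
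that
\[
 \operatorname{per}(f,g,A)^2\ge
 \operatorname{per}(f,f,A)\operatorname{per}(g,g,A)
\]
whenever $f$ is real and $g$ and the remaining rows $A$ are positive. Take
$g=\lambda_j$, and note that $\sum_bH(a,b)\lambda_j(b)=P(a)$. It follows that
\[
 D(a,b)=1-\frac{H(\lambda_j,\lambda_j)H(a,b)}{P(a)P(b)}
\]
is a positive semidefinite matrix. Its diagonal entries are at most one.
Equation~\eqref{eq:kernel} reads $T_j(a,b)=\mu_j(b)\{1-D(a,b)\}$, and thus
$\ell_j=\sum_b\mu_j(b)D(b,b)$. Bounding relative entropy by $\chi^2$-divergence
gives
\begin{equation}\label{eq:chi}
 \KL(Q^m_j\|\mu_j)\le\sum_b\mu_j(b)D(c,b)^2\le D(c,c)\,\ell_j\le\ell_j.
\end{equation}
The function $\log\{\pi_j^m(a)/\mu_j(a)\}$ is a function of $j$ plus a function
of $a$. The matrices $(Q_j^m(a))$ and $(\pi_j^m(a))$ have the same row and
column sums. Therefore
\[
 \sum_j\KL(Q_j^m\|\mu_j)
 =\sum_j\KL(Q_j^m\|\pi_j^m)+\sum_j\KL(\pi_j^m\|\mu_j).
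\]
Together with \eqref{eq:chi} and \eqref{eq:leverage}, this proves the first
bound in \eqref{eq:sinkhorn}.

Next, order the labels by decreasing $P^*(a)/P(a)$, and let $A_t$ contain the
first $t$ labels. For every $j$, the ratio $\pi_j^m/\mu_j$ is nonincreasing in
this order. Hence $\pi^m_j(A_t)-\mu_j(A_t)\ge0$ for all $t$, and the largest of
these differences is $\TV(\pi_j^m,\mu_j)$. By \eqref{eq:counts},
\eqref{eq:scaling}, and \eqref{eq:leverage},
\[
 \sum_j\TV(\pi_j^m,\mu_j)
 \le\sum_{t=1}^{d-1}\sum_j\{\pi_j^m(A_t)-\mu_j(A_t)\}
 =\sum_{t=1}^{d-1}\sum_j\{Q_j^m(A_t)-\mu_j(A_t)\}\le(d-1)^2.
\]
Combining this with Proposition~\ref{prop:marginals} proves the second bound.
Combining it with Theorem~\ref{thm:main} proves the last claim.
\end{proof}

Appendix~\ref{app:construction} shows that the relative entropy bound has the
optimal order for all $2\le d\le n$.

\section{From labels to prediction}\label{sec:prediction}

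\subsection{Observations with arbitrary features}

Let $\mathcal Z$ be a standard Borel space, and let $g:\mathcal Z\to[d]$ be
measurable. Taking $g(x,y)=y$ describes label shift. Taking $g$ to depend only
on $x$ describes a shift among finitely many covariate groups. A law $Q$ on
$\mathcal Z^n$ is $\lambda$-exchangeable if the measure
$Q(dz)/\prod_j\lambda_j(g(z_j))$ is permutation invariant. A weighted iid law
has independent coordinates with laws proportional to $\lambda_j(g(z))P(dz)$,
for a finite nonzero measure $P$.

Given the unordered sample $z_1,\ldots,z_n$, an ordering $\sigma$ has
probability proportional to $\prod_j\lambda_j(g(z_{\sigma(j)}))$
\citep[Proposition~2.2]{tang2023}. If $m$ lists the label counts, this
conditional law has a two-stage description. First draw the labels from $Q^m$.
Then assign the $m_a$ items with label $a$ to the corresponding coordinates
uniformly without replacement.

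\begin{corollary}[General observation spaces]\label{cor:general}
Every $\lambda$-exchangeable law $Q$ on $\mathcal Z^n$ admits a mixture $M$ of
weighted iid laws such that, for all $k$,
\[
 \mathcal E_k(Q,M)\le\frac{13dk}{n}+\frac{k(k-1)}{2n}.
\]
\end{corollary}

\begin{proof}
We may assume $n\ge2$. By convexity, it suffices to condition on the unordered
sample. Give each item with label $a$ base mass $P^m(a)/m_a$. The resulting
weighted iid law draws labels from $\mu^{P^m}$ and then draws items with
replacement. Changing its label law to $Q^m$ costs at most $13dk/n$ on
average, by Theorem~\ref{thm:main}.

Given the labels, changing to sampling without replacement costs at most the
expected number of pairs in $S$ that draw the same item. The average of this
number over $S$ is
\[
 \frac{k(k-1)}{n(n-1)}\sum_{a:m_a\ge1}\binom{m_a}{2}\frac1{m_a}
 \le\frac{k(k-1)}{2n}.\qedhere
\]
\end{proof}

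The second term is the bound of \citet{df1980} for unweighted observations in a
general space.

\subsection{Conformal calibration with Sinkhorn weights}

Fix a measurable score $s:\mathcal Z\to\mathbb R$. For a sample
$Z_1,\ldots,Z_n$ with label counts $m$, and an independent
$\zeta\sim\operatorname{Unif}[0,1]$, define
\[
 p_j=\sum_{i=1}^n\frac{\pi_j^m(g(Z_i))}{m_{g(Z_i)}}
 \Bigl[\1\{s(Z_i)>s(Z_j)\}+\zeta\,\1\{s(Z_i)=s(Z_j)\}\Bigr].
\]
When observation $j$ is held out, the prediction set consists of the candidate
values of $Z_j$ for which $p_j>\alpha$. A candidate affects the scaling only
through its label, so at most $d$ scalings are needed.

\begin{corollary}[Coverage under heterogeneous shifts]\label{cor:conformal}
Under every $\lambda$-exchangeable law and for every $\alpha\in(0,1)$,
\[
 \frac1n\sum_{j=1}^n\bigl|\Prob\{p_j>\alpha\}-(1-\alpha)\bigr|
 \le\frac{d(d-1)}n.
\]
\end{corollary}

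\begin{proof}
Condition on the unordered sample. The coefficients in $p_j$ define a
probability law $\nu_j$ on its items. If $Z_j$ had law $\nu_j$, then $p_j$
would be uniform: each score value fills a subinterval of $[0,1]$ whose length
is its $\nu_j$-probability. This is the usual identity behind randomized
weighted calibration; see, for example, \citet[Proposition~4]{li2026}.

The true conditional law of $Z_j$ has the same form as $\nu_j$, with $Q^m_j$ in
place of $\pi^m_j$. The conditional coverage error is therefore at most
$\TV(Q^m_j,\pi^m_j)$. Sum over $j$, apply \eqref{eq:sinkhorn}, and average over
the unordered sample.
\end{proof}

\subsection{Prediction from label proportions}

Suppose that, given their features, the labels in a sample are independent with
known positive probabilities $\lambda_j(a)$. If only the counts $m$ are
revealed, the posterior is $Q^m$.

\begin{corollary}[Excess risk given the counts]\label{cor:llp}
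Conditional on $m$, the forecasts $\pi_j^m$ have total expected logarithmic loss
at most $d-1$ above that of the Bayes forecasts. Predicting a mode of each
$\pi_j^m$ gives at most $2d(d-1)$ more expected mistakes than the Bayes
classifier.
\end{corollary}

\begin{proof}
At coordinate $j$, the excess logarithmic loss is $\KL(Q_j^m\|\pi_j^m)$, and
the excess probability of a mistake is at most $2\TV(Q_j^m,\pi_j^m)$. Sum over
$j$ and use \eqref{eq:sinkhorn}.
\end{proof}

\section{Related work and scope of the bounds}\label{sec:related}

\paragraph{Finite de Finetti theorems.}
The unweighted bounds of \citet{stam1978} and \citet{df1980} compare sampling
with and without replacement. \citet{gk2021} use the chain rule for mutual
information. In the weighted case, for the first $k$ coordinates,
\citet[Theorem~3.2]{tang2023} obtains the total variation bound
\[
 \frac{dk}{n}\cdot\frac{3-A}{2A}+\frac{1-\sqrt B}{1+\sqrt B},
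 \qquad A=\prod_{j\le k}r_j,\quad B=\prod_{j>k}r_j.
\]
When all $r_j\ge r$, inequality \eqref{eq:main-fixed} removes the second term
and replaces the exponential factor by $13r^{-4}$. Tang's Theorem~4.1 gives a
bound of order $k^2/(\min_{j\le k}r_j\sum_{j>k}r_j)$. That theorem also covers
weights that do not factor through a finite label, which we do not treat.

\paragraph{Permanents and matrix scaling.}
\citet{acss2021} show that scaling approximates a permanent with $d\le n$
distinct columns within a factor $\exp\{O(d\log(2n/d))\}$. This amounts to a
bound $O(d\log(2n/d))$ on the relative entropy of $Q^m$ from
$\bigotimes_j\pi_j^m$. Superadditivity, as used by \citet{csiszar1984}, then
gives the same bound for the first sum in \eqref{eq:sinkhorn}. With Pinsker's
inequality it gives average error $O(\sqrt{(dk/n)\log(2n/d)})$ on $k$
coordinates. Theorem~\ref{thm:sinkhorn} removes the logarithm from the first
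estimate, and Theorem~\ref{thm:main} removes both the logarithm and the square
root from the second.

For two labels, the marginal approximation is studied in rejective sampling
\citep{hajek1964} and in recalibration by a logit shift \citep{rmo2023}. Scaling
is used with many labels in learning from label proportions \citep{dulac2019}
and in self-labelling \citep{asano2020}.

\paragraph{Correlation inequalities.}
For two labels, Lemma~\ref{lem:monotone} is a form of the monotonicity theorem of
\citet{efron1965}. Reversing paths in two superposed configurations is a
familiar method in statistical mechanics; see \citet{vel2023} for the XY model.
The exploration in Lemma~\ref{lem:correlation} adapts the first-entrance
construction of random spanning trees \citep{broder1989,aldous1990}. The
identity $\sum_j\ell_j=d-1$ parallels the sum rule of \citet{foster1949} for
effective resistances. Lemma~\ref{lem:chain} is related to the approximate chain
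rule for Hellinger distance of \citet{jayram2009}.

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case average
error of a single mixture up to absolute constants, which we have not
optimized. If the mixture may depend on $S$, we establish optimality only for
$2d\le k\le n/d$. We do not know the best dependence on $\kappa$ in
\eqref{eq:main-fixed}, or whether the total variation error of Sinkhorn scaling
can be quadratic in $d$. The coverage guarantee is an average over the held-out
index, and it uses the true weights. Shifts that vary continuously with the
features are not covered.

\appendix
\section{Lower bounds and the need for averaging}\label{app:lower}

\subsection{A prescribed pair can have constant error}\label{app:average}

Take $d=2$, $\lambda_1=\lambda_2=(1,1)$, and $\lambda_j=(1,\eta)$ for $j\ge3$.
Let $m=(n-1,1)$. For fixed $n$, we have $Q^m\{Y_1\ne Y_2\}\to1$ as
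$\eta\downarrow0$. Under any $\mu^P$, the first two labels are iid, so they
differ with probability at most $1/2$. The worst-case error on $S=\{1,2\}$ is
therefore at least $1/2$ for every $n\ge2$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:construction}

Set
\[
 q=\left\lfloor\frac{\min\{d,n\}}2\right\rfloor,\qquad
 s=\left\lfloor\frac n{2q}\right\rfloor,\qquad
 \varepsilon=\frac1{16s}.
\]
Then $2qs\ge n/2$ and $1/s\ge\min\{d,n\}/(2n)$.

Form $q$ disjoint blocks of $2s$ coordinates, and assign each block its own pair
of labels. Each of the two labels is the \emph{home} of $s$ coordinates in the
block. A coordinate in a block has weight $1$ at home, weight $\varepsilon$ at
the other label of its block, and weight $\eta$ elsewhere. Any remaining
coordinate has home label $1$, weight $1$ there, and weight $\eta$ elsewhere.
Let $m$ count the home labels, and take $Q=Q^m$. We compute probabilities under
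$Q$ in the limit $\eta\downarrow0$. This suffices for the supremum in
\eqref{eq:lower}, because the bounds for $\mu^P$ below are uniform in $P$ and
$\eta$.

\paragraph{The urn law.}
In the limit, the remaining coordinates stay at home. In each block, the same
number $X$ of coordinates leave each of the two homes, with
$\Prob\{X=x\}$ proportional to $\binom sx^2\varepsilon^{2x}$. Since
$x\binom sx\le s\binom s{x-1}$ for $x\ge1$,
\[
 \E X\le\E X^2\le s^2\varepsilon^2.
\]
Each coordinate is thus away from home with probability at most
$s\varepsilon^2=\varepsilon/16$.

\paragraph{Weighted iid laws.}
Let $h_j$ be the probability that coordinate $j$ is at home under $\mu^P$. Take
$i,j$ in one block, with different homes $a,b$. If $P(a),P(b)>0$, put
$t=P(b)/P(a)$. Then
\begin{equation}\label{eq:home}
 h_i+h_j\le\frac1{1+\varepsilon t}+\frac t{t+\varepsilon}
 =1+\frac{t(1-\varepsilon^2)}{t(1+\varepsilon^2)+\varepsilon(1+t^2)}
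 \le\frac2{1+\varepsilon}.
\end{equation}
If $P(a)P(b)=0$, then $h_i+h_j\le1$, so the same bound holds. At least half of
the coordinates lie in blocks, and hence $n^{-1}\sum_jh_j\le1-\varepsilon/4$.

\paragraph{A common mixture.}
Consider the event that all coordinates in $S$ are at home. Its probability
under $Q$ is at least $1-k\varepsilon/16$. Maclaurin's inequality gives
$\E_S\prod_{j\in S}h_j\le(1-\varepsilon/4)^k$, and this bound is preserved by
mixing over $P$. If $k\le64s$, then $k\varepsilon/4\le1$, so
\[
 \mathcal E_k(Q,M)
 \ge1-\left(1-\frac\varepsilon4\right)^k-\frac{k\varepsilon}{16}
 \ge\frac{k\varepsilon}{16}=\frac{k}{256s}.
\]
Marginalization shows that $\mathcal E_k(Q,M)$ is nondecreasing in $k$. It is
therefore at least $1/4$ when $k>64s$. The lower bound on $1/s$ now gives
\eqref{eq:lower}.

\paragraph{A separate mixture for each set.}
Assume $2d\le k\le n/d$. Then $s\ge k$ and $q\le k/4$. Let $A_t,B_t$ count the
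elements of $S$ in block $t$ with each of its two homes, and put
$J=\sum_t\min\{A_t,B_t\}$. Given $A_t+B_t=v\ge1$, the mean of $A_tB_t$ is
$v(v-1)s^2/\{2s(2s-1)\}\ge v(v-1)/4$. Since $\min\{A_t,B_t\}\ge A_tB_t/v$,
\[
 \E_SJ\ge\frac14\sum_{t=1}^q\bigl\{\E_S(A_t+B_t)-1\bigr\}
 \ge\frac14\left(\frac k2-q\right)\ge\frac k{16}.
\]
The set $S$ contains $J$ disjoint pairs to which \eqref{eq:home} applies. Under
any mixture, all $2J$ of these coordinates are at home with probability at most
$(1+\varepsilon)^{-2J}\le(1+2J\varepsilon)^{-1}$. Under $Q$, this probability is
at least $1-J\varepsilon/8$. As $2J\varepsilon\le1/16$,
\[
 \inf_{M\in\mathcal M_\lambda}\TV(Q_S,M_S)
 \ge\frac{2J\varepsilon}{1+2J\varepsilon}-\frac{J\varepsilon}8
 \ge J\varepsilon.
\]
Averaging over $S$ gives $k\varepsilon/16\ge dk/(512n)$.\qed

\paragraph{Sharpness of the relative entropy bound.}
Let $2\le d\le n$ in the same construction. A uniformly chosen coordinate is
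away from home with probability at most $\varepsilon/16$ under $Q$, and at least
$\varepsilon/4$ under any $\mu^P$. Convexity, data processing, and the inequality
$\KL(R\|R')\ge\sum_x(\sqrt{R(x)}-\sqrt{R'(x)})^2$ give, in the limit
$\eta\downarrow0$,
\[
 \inf_P\sum_j\KL(Q_j\|\mu_j^P)
 \ge n\left(\sqrt{\varepsilon/4}-\sqrt{\varepsilon/16}\right)^2
 =\frac{n\varepsilon}{16}\ge\frac d{512}.
\]

\end{document}
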